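# Nearly Tight Sampling Bounds for Budgeted Influence Maximization on Every Price List

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *budgeted influence maximization (BIM)*, each candidate user has a price, and we seek the most influential seed set within a budget $B$. Bian, Guo, Wang and Yu (PVLDB 2020) solve BIM by sampling reverse reachable (RR) sets. Their bound scales with $\ln\tau_B$, where $\tau_B$ counts the maximal affordable seed sets. We determine how far this factor can be improved, for every list of prices.

We define a number $D(\alpha)$ from the prices, the budget and a ratio $\alpha$. Suppose that the optimum influences at least a fraction $\mu\le 1/2$ of the network. Then $O_\epsilon((1+D(\alpha))/\mu)$ RR sets suffice for ratio $\alpha-\epsilon$, if running time is unrestricted. Conversely, an algorithm that sees the network only through RR sets needs $(\Omega_\epsilon(D(\alpha))-O_\epsilon(1))/\mu$ of them for ratio $\alpha+\epsilon$, if there are enough users besides the candidates. Both bounds hold under the independent cascade and linear threshold models, and the hidden constants depend only on $\epsilon$.

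It follows that $\ln\tau_B$ can be too large by a factor linear in the number of candidates. It also follows that users of negligible total price can cause an unbounded jump in sample size at any of the ratios $1/2,2/3,3/4,\dots$. Finally, under independent cascades and unless NP = RP, the upper bound cannot be attained in polynomial time at any fixed ratio below $1/2$.

## 1. INTRODUCTION

Influence maximization asks which users should be seeded so that a message spreads as widely as possible [9]. The main scalable method draws random RR sets and selects seeds that cover many of them [4, 17]. The number of RR sets is a principal factor in its time and memory.

When users have different prices, a budget may buy a very large number of cheap seeds. Bian et al. [3] single out this difficulty and design the IMAGE framework, with ratio about $0.355-\epsilon$, to address it. They express its complexity through the number $\tau_B$ of maximal affordable sets. The underlying union bound asks for $O((1+\ln\tau_B)/(\mu\epsilon^2))$ RR sets when the optimum reaches a fraction $\mu$ of the network.

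However, $\ln\tau_B$ can still be as large as the number of cheap users. Sometimes this is wasteful, since an algorithm can buy all of them without learning anything. At other times a few expensive users take nearly the whole budget, and the algorithm must learn how to spend the small remainder. A worst-case example cannot tell these situations apart, so we prove bounds for each price list separately. Our contributions are as follows.

- We give a lower bound for every price list, in terms of a parameter $D(\alpha)$. It applies to all algorithms that access the edges only through RR sets, on networks with enough non-candidate users (Theorem 1(i)).
- We give an upper bound, without a time limit, in terms of the same parameter (Theorem 1(ii)). Apart from an $\epsilon$-shift in the ratio, the bounds on $\mu$ times the sample size differ only by factors and additive terms that depend on $\epsilon$. No logarithm of the network size or the price range is lost.
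- We obtain ratio $0.387-\epsilon$ in polynomial time with a sample bound that does not count the cheapest users who together fit in the budget (Theorem 2). No such bound is possible above ratio $1/2$ (Example 3).
- We show that, under independent cascades and unless NP = RP, polynomial-time algorithms need more than any fixed power of our upper bound, at every fixed ratio below $1/2$ (Theorem 3).

## 2. PRELIMINARIES

### 2.1 Problem Definition

A *price list* consists of a budget $B$ and candidates $U=\{v_1,\dots,v_N\}$ with costs $0<c_1\le\dots\le c_N\le B$. A set $S\subseteq U$ is *feasible* if its total cost $c(S)$ is at most $B$. A network over the price list has a node set $V\supseteq U$, with $n$ nodes and $m$ edges. Nodes outside $U$ cost more than $B$. Table 1 collects the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $P_j$, $W_j$ | the set $\{v_1,\dots,v_j\}$ and its total cost |
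| $b(A)$ | the remaining budget $B-c(A)$ |
| $k_{max}$ | the largest $j$ with $W_j\le B$ |
| $\tau_B$ | the number of maximal feasible sets |
| $\sigma(S)$, OPT | the expected influence of $S$, and its maximum over feasible sets |
| $\theta$, $\Lambda(S)$ | the number of RR sets drawn, and the number that meet $S$ |

We use the live-edge form of the two cascade models [9].

- In the *independent cascade (IC)* model, each edge is live independently with its own probability.
- In the *linear threshold (LT)* model, each node independently keeps at most one incoming edge, choosing each with probability equal to its weight.

The influence $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular. A random *RR set* consists of the nodes that reach a uniformly random *root* in a fresh live-edge graph.

**Definition 1 (RR algorithm).** An RR algorithm knows $V$ and the price list. It receives $\theta$ independent RR sets with their roots, has no other access to the edges, and returns a feasible set $S$. It has *ratio $\alpha$ at density $\mu$* if $\Pr[\sigma(S)\ge\alpha\,\mathrm{OPT}]\ge1/2$ on every network on $V$ with $\mathrm{OPT}\ge\mu n$.

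Lower bounds for this class also cover adaptive stopping rules, such as that of IMAGE. An algorithm that succeeds with probability $2/3$ using $\theta$ RR sets in expectation can be stopped after $6\theta$, and it still succeeds with probability $1/2$.

### 2.2 Existing Bounds Revisited

A random RR set meets $S$ with probability $\sigma(S)/n$ [4]. The usual concentration bounds then give the following.

**Lemma 1 ([17]; see [3, Lemma 2]).** *If $S$ is a fixed feasible set, $\mathrm{OPT}\ge\mu n$ and $0<\epsilon\le1$, then*
$$\Pr\big[\,|n\Lambda(S)/\theta-\sigma(S)|\ge\epsilon\,\mathrm{OPT}/2\,\big]\le2e^{-\epsilon^2\mu\theta/10}.$$

A union bound over the maximal feasible sets yields the factor $\ln\tau_B$, which [3] further bounds by $k_{max}\ln n$.

We also use two results on coverage. Budgeted maximum coverage has a polynomial-time $(1-1/e)$-approximation [10]. For every fixed $\zeta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover everything from those in which any $k$ sets cover at most a fraction $1-1/e+\zeta$ [7].

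## 3. PROPOSED CHARACTERIZATION

### 3.1 Overview

Suppose that an optimal solution consists of a known set $T$ and unknown members of a pool of cheap nodes. Without samples, we can keep a subset $A\subseteq T$ and spend $b(A)$ on a random part of the pool. The next definition measures how large a pool this strategy can handle.

**Definition 2 (Capacity).** Let $0<\alpha\le1$ and $b(T)>0$. The capacity $Y_\alpha(T)$ is the largest $Y>0$ for which some random subset $A\subseteq T$ satisfies
$$\Pr[t\in A]\ge\alpha\ \text{ for all }t\in T,\qquad \mathbb E\min\{1,b(A)/Y\}\ge\alpha.\tag{1}$$

Taking $A=T$ shows that $Y=b(T)$ is allowed, and no $Y>B/\alpha$ is allowed. By compactness the maximum exists, and $b(T)\le Y_\alpha(T)\le B/\alpha$.

**Definition 3 (Bottleneck).** A pair $(T,j)$ is an *$\alpha$-bottleneck* if $T\subseteq U\setminus P_j$, $c_j\le b(T)$ and $W_j>Y_\alpha(T)$. Define
$$D(\alpha)=\max_{\alpha\text{-bottlenecks }(T,j)}\ \frac{b(T)}{c_j}\,\ln\frac{e\,W_j}{Y_\alpha(T)},$$
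with $D(\alpha)=0$ if there is no bottleneck.

For unit costs, budget $k$ and $N>k/\alpha$, the pair $(\emptyset,N)$ gives the familiar value $k\ln(e\alpha N/k)$. Our main theorem says that, on every price list, bottlenecks account for the entire sample size.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every price list, under both IC and LT, whenever $0<\epsilon<\alpha<1-\epsilon$ and $0<\mu\le1/2$.*

*(i) If $n\ge6N/(\epsilon\mu)$, every RR algorithm with ratio $\alpha+\epsilon$ at density $\mu$ has*
$$\theta\ge\frac1\mu\left(\frac{\epsilon\,D(\alpha)}{C\ln(1/\epsilon)}-\frac C\epsilon\right).$$

*(ii) For every $n$, some RR algorithm, not necessarily efficient, has ratio $\alpha-\epsilon$ at density $\mu$ with*
$$\theta\le\frac{C\ln(1/\epsilon)}{\mu\,\epsilon^3}\left(D(\alpha)+\frac1\epsilon\right).$$

For ratios up to $1/2$, one scan of the sorted prices gives bounds on $D(\alpha)$. Let
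$$\kappa(y)=\max_{j:\,W_j>y}\frac{B}{c_j}\ln\frac{eW_j}{y},$$
where an empty maximum is zero.

**Lemma 2.** *For $\alpha\le1/2$, we have $\kappa(B/\alpha)\le D(\alpha)\le\kappa(B/\alpha-B)$.*

*Proof.* The first inequality follows from $Y_\alpha(\emptyset)=B/\alpha$. For the second, let $A=T$ with probability $\alpha$ and $A=\emptyset$ otherwise. This satisfies (1) with $Y=B(1-\alpha)/\alpha\ge B$. Hence $Y_\alpha(T)\ge B/\alpha-B$ for every $T$, and also $b(T)\le B$. □

### 3.2 Lower Bounds for BIM

Set $\eta=\epsilon/3$. We may assume $D=D(\alpha)>0$. Fix a bottleneck $(T,j)$ attaining $D$, and write
$$b=b(T),\qquad Y=Y_\alpha(T),\qquad\gamma=c_j,\qquad W=W_j.$$
Also fix an RR algorithm with ratio $\alpha+\epsilon$ at density $\mu$. We first choose how much influence to give each node of $T$.

**Lemma 3.** *For every $Y'>Y$ there are nonnegative weights $w$ on $T$, with $s=1-w(T)\ge0$, such that*
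$$w(A)+s\min\{1,b(A)/Y'\}<\alpha\qquad\text{for all }A\subseteq T.\tag{2}$$

*Proof.* Consider a zero-sum game in which the maximizer chooses $A\subseteq T$. The minimizer chooses either $t\in T$, with payoff $\mathbf 1[t\in A]$, or one extra action, with payoff $\min\{1,b(A)/Y'\}$. By Definition 2 the value is less than $\alpha$. Take $(w,s)$ to be an optimal mixed strategy of the minimizer. □

**Hard networks.** We build networks from *groups*. A group has a weight $x$, a *block* $Z\subseteq U$ and an *owner* $h\in Z$. It consists of $\lceil x\mu n\rceil$ nodes outside $U$. Apart from its root, an RR set rooted in the group contains $h$, contains each other node of $Z$ independently with probability $q$, and contains nothing else. The group is *plain* if $Z=\{h\}$, and *noisy* otherwise. The block of a noisy group will be disjoint from all other blocks.

Both models realize such groups. List the block as $z_1,\dots,z_M$. Let $q_l=1$ if $z_l=h$, and $q_l=q$ otherwise.

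- **In the IC model**, join $z_l$ to each group member with probability $q_l$.
- **In the LT model**, join $z_l$ to each member with weight $q_l\prod_{i<l}(1-q_i)$. For $a<l$, join $z_l$ to $z_a$ with weight $q_l\prod_{a<i<l}(1-q_i)$. Incoming weights sum to at most one. The reverse walk moves to the next success in a sequence of independent trials, as required.

Under LT, an RR set rooted inside a noisy block shows only a suffix of these trials. We reveal all the trials in that case, which only helps the algorithm, and count the result as a sample of the group.

We use at most $N$ groups, of total weight one, whose owners form a feasible set. Since $2N\le\eta\mu n$, the groups and $U$ occupy at most $2\mu n\le n$ nodes. The remaining nodes are isolated. Thus the expected total number of group samples is at most $2\mu\theta$.

Let $F(S)$ be the weighted average, over groups, of the probability that a sample of the group meets $S$. Rounding and the nodes of $U$ add at most $2N$ to the influence, so
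$$\mu nF(S)\le\sigma(S)\le\mu n\,(F(S)+\eta).\tag{3}$$
In particular $\mathrm{OPT}\ge\mu n$, and a successful output has $F(S)\ge\alpha+2\eta$.

We choose some owners at random. To reach a contradiction, it suffices to show that the average success probability is below $1/2$. The *view* of the algorithm consists of its samples and its random coins.

**Lemma 4.** *With $k=\lfloor b/\gamma\rfloor$, we have $\mu\theta\ge\eta k/16-1/(16\eta)$.*

*Proof.* The claim is trivial for $k<\eta^{-2}$. Suppose that $k\ge\eta^{-2}$ and $\mu\theta\le\eta k/16$.

Apply Lemma 3 with $Y'=W$. Give each $t\in T$ a plain group of weight $w(t)$. Add $k$ plain groups of weight $s/k$. Draw their owners independently from $P_j$, choosing $v$ with probability $c(v)/W$. The owners cost at most $c(T)+k\gamma\le B$. There are at most $N$ groups, because $j\gamma\ge W>b\ge k\gamma$.

By Markov's inequality, with probability at least $7/8$, at most $\eta k$ of the added groups are sampled. Condition on the view. This fixes the output $S$ and $A=S\cap T$. The owners of the unsampled added groups remain independent, and each lies in $S$ with probability
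$$c(S\cap P_j)/W\le x:=\min\{1,b(A)/W\}.$$
By Chebyshev's inequality, more than $(x+\eta)k$ of them lie in $S$ with probability at most $1/(4\eta^2k)\le1/4$. Hence, with probability at least $5/8$,
$$F(S)\le w(A)+s(x+2\eta)<\alpha+2\eta,$$
a contradiction. □

To obtain the logarithm in $D$, we hide the owners in noise. The difficulty is that the algorithm may drop nodes of $T$ and buy enough noise to cover the groups without finding their owners. We prevent this by first pruning $T$.

**Lemma 5.** *Let $q=\eta/40$. If $W\ge8q^{-4}Y$, then $\mu\theta\ge qD/(16\ln(1/q))$.*

*Proof.* **Construction.** Let $Q=\{v\in P_j:c(v)>\gamma/2\}$. We claim that $c(Q)>W/2$. Otherwise the prefix $P_j\setminus Q$ costs at least $W/2>Y$. With $T$ it forms a bottleneck of value at least $(2b/\gamma)\ln(eW/(2Y))>D$, which is impossible. Thus $|Q|>W/(2\gamma)$.

Choose an inclusion-minimal $T'\subseteq T$ with $b':=b(T')\le2Y$. One exists because $b\le Y$. Put $k=\lfloor b'/\gamma\rfloor$ and $M=\lfloor|Q|/k\rfloor$. Since $\gamma\le b\le b'\le2Y$,
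$$b\le b'<2k\gamma,\qquad M\ge\lfloor W/(4Y)\rfloor\ge W/(8Y)\ge q^{-4}.$$

Apply Lemma 3 to the original set $T$ with $Y'=3Y/2$. Give each $t\in T'$ a plain group of weight $w(t)$, and put $s'=1-w(T')$. Fix disjoint blocks $Z_1,\dots,Z_k\subseteq Q$ of size $M$. Give each a noisy group of weight $s'/k$ with an independent uniform owner. There are at most $N$ groups, and the owners cost at most $c(T')+k\gamma\le B$.

**Shape of a successful output.** Let $A=S\cap T'$, and let $\Gamma$ be the average probability that $S$ meets a sample of a noisy group. Then $F(S)=w(A)+s'\Gamma$.

Suppose that $b(A)\ge4b'$. Then $A\ne T'$, so minimality gives $b(A)>2Y$. The set $A^+=A\cup(T\setminus T')$ satisfies
$$b(A^+)=b(A)-(b'-b)\ge\tfrac34b(A)>Y'.$$
By (2), $F(S)\le w(A)+s'=w(A^+)+s<\alpha$, so $S$ fails.

A successful output therefore has $b(A)<4b'<8k\gamma$. Every node of $Q$ costs more than $\gamma/2$, and (2) gives $w(A)<\alpha$. Success thus implies
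$$|S\cap Q|\le16k\qquad\text{and}\qquad\Gamma\ge2\eta.\tag{4}$$

**What the samples reveal.** Let $t_0=\ln M/(2\ln(1/q))$, and suppose that $\mu\theta\le qkt_0/2$. Let $t_i$ be the number of samples of the $i$-th noisy group. Call a node of $Z_i$ a *survivor* if it appears in all of them, and let $r_i$ count the survivors.

The likelihood of the samples is the same whichever survivor is the owner, and it is zero for the other nodes. Given the view, the owner is therefore uniform among the survivors.

Given $t_i$, the count $r_i$ is distributed as $1+\mathrm{Bin}(M-1,q^{t_i})$. For $t_i\le t_0$ this gives
$$\mathbb E[1/r_i\mid t_i]=\frac{1-(1-q^{t_i})^M}{Mq^{t_i}}\le M^{-1/2}\le q^2.$$
Call block $i$ *exposed* if $1/r_i>q$. Given $t_i\le t_0$, this has probability at most $q$. Moreover $\sum_i\Pr[t_i>t_0]\le2\mu\theta/t_0\le qk$. So at most $2qk$ blocks are exposed in expectation.

Given the view, $S$ meets a fresh sample of an unexposed group with probability at most
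$$|S\cap Z_i|\,(1/r_i+q)\le2q\,|S\cap Z_i|.$$
Consequently
$$\mathbb E\big[\Gamma\cdot\mathbf 1[|S\cap Q|\le16k]\big]\le2q+32q=34q.$$
By Markov's inequality, (4) has probability at most $17q/\eta<1/2$, a contradiction.

Hence $\mu\theta>qkt_0/2$. The lemma follows from $k\ge b/(2\gamma)$ and $\ln M\ge\ln(W/(8Y))\ge\frac12\ln(eW/Y)$. □

*Proof of Theorem 1(i).* If $W\ge8q^{-4}Y$, apply Lemma 5. Otherwise $D\le2\lfloor b/\gamma\rfloor\ln(8eq^{-4})$, and Lemma 4 applies. □

**Making every node affordable.** In these networks, each node outside $U$ has influence one. The lower bound is therefore unchanged if those nodes are offered at price exactly $B$. The enlarged price list has parameter at most $\max\{D(\alpha),\ln(en)\}$, because every new bottleneck has $T=\emptyset$ and $c_j=B$.

### 3.3 Node Selection by Guessing

For the upper bound, we generate seed sets without looking at the network and use RR sets only to compare them. This leads to an approximate version of $\tau_B$.

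**Definition 4.** Let $\tau_B(\alpha)$ be the least $\tau$ for which some random feasible set $S$ satisfies $\Pr[w(S)\ge\alpha]\ge1/\tau$ for every probability vector $w$ on $U$ whose support is feasible.

Choosing a uniform maximal set gives $\tau_B(\alpha)\le\tau_B$. Uniform weights on each maximal set show that $\tau_B(1)=\tau_B$.

**Lemma 6.** *Ratio $\alpha-\epsilon$ at density $\mu$ is attainable with $O((1+\ln\tau_B(\alpha))/(\mu\epsilon^2))$ RR sets.*

*Proof.* Order an optimal set $O$. For $v\in O$, let $w(v)$ be its marginal influence given its predecessors, divided by OPT. Then $w$ is a probability vector. By monotonicity and submodularity, $\sigma(S)\ge\sigma(S\cap O)\ge w(S)\,\mathrm{OPT}$ for all $S$.

Draw $\lceil2\tau_B(\alpha)\rceil$ independent sets as in Definition 4. With probability at least $1-e^{-2}$, one is $\alpha$-approximate. By Lemma 1, the stated number of RR sets estimates all their influences within $\epsilon\,\mathrm{OPT}/2$ with probability at least $3/4$. Return the set with the largest coverage. □

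It remains to bound $\tau_B(\cdot)$ in terms of $D=D(\alpha)$. Fix $0<\eta<\alpha/5$, and set
$$L=\max\{D,1/\eta\},\qquad\lambda=L\ln(4/\eta).$$
Algorithm 1 guesses, in rounds, the nodes that are expensive relative to the remaining budget. It then spends what is left on random cheap nodes.

```
Algorithm 1: Guess
 1  choose J uniformly from {1, ..., ⌈1/η⌉};  T ← ∅;  P ← U
 2  for i = 1, ..., J do
 3      b ← b(T);  if b = 0 return T;  if b < 0 return ∅
 4      H ← {v ∈ P : b/L < c(v) ≤ b};  P ← {v ∈ P : c(v) ≤ b/L}
 5      form X ⊆ H, taking each v independently with probability exp(−λ c(v)/b)
 6      if i < J then T ← T ∪ X
 7  draw A ⊆ T from a distribution satisfying (1) with Y = Y_α(T)
 8  if c(X) > b(A) return A
 9  z ← b(A) − c(X) − b/L
10  return A ∪ X ∪ Fill(P, z)
```

The set $\mathrm{Fill}(P,z)$ is empty if $z\le0$, and equals $P$ if $z\ge c(P)$. Otherwise, lay out the nodes of $P$ around a circle as consecutive arcs whose lengths are their costs. Take the nodes whose starting points lie in a uniformly random arc of length $z$.

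For $z>0$, the result costs at most $z+b/L$ and contains each node of $P$ with probability $\min\{1,z/c(P)\}$. The output of Algorithm 1 is therefore always feasible.

**Lemma 7.** *Consider a round with $b>0$, and let $Y=Y_\alpha(T)$ at its start. After Line 4, $c(P)\le Y$. In Line 5, each inclusion probability is at most $\eta/4$, and $\mathbb E\,c(X)\le\eta Y/2$.*

*Proof.* Both $P$ and $P\cup H$ are prefixes of the price order and are disjoint from $T$. If $P=P_j$ cost more than $Y$, then $(T,j)$ would be a bottleneck of value greater than $L\ge D$.

Now let $v_j\in H$. Then $Lc_j/b>1$. If $W_j>Y$, then $(T,j)$ is a bottleneck, so also $Lc_j/b\ge\ln(eW_j/Y)$. Since $\ln(4/\eta)\ge2$, in both cases
$$e^{-\lambda c_j/b}\le\frac\eta4\min\{1,(Y/W_j)^2\}.$$
The bound on $\mathbb E\,c(X)$ follows because, for every $y>0$,
$$\sum_jc_j\min\{1,(y/W_j)^2\}\le\int_0^\infty\min\{1,(y/x)^2\}\,dx=2y.\tag{5}$$
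□

**Lemma 8.** $\ln\tau_B(\alpha-5\eta)=O\big(\eta^{-1}\ln(1/\eta)\,(D(\alpha)+1/\eta)\big)$.

*Proof.* Fix a probability vector $w$ with feasible support $O$. Consider the *ideal run*, in which every round has $X=O\cap H$ and adds this set to $T$. After Line 4 of each of its rounds, $T\subseteq O$, $O\setminus T\subseteq H\cup P$ and $c(O\setminus T)\le b$.

Write $Y=Y_\alpha(T)$. Let $J^*$ be the first round of the ideal run in which
$$b=0,\qquad\text{or}\qquad w(O\cap H)\le\eta,\qquad\text{or}\qquad b\le\eta Y.$$
Each earlier round adds weight more than $\eta$ to $T$, so $J^*\le\lceil1/\eta\rceil$. Condition on $J=J^*$.

**Rounds before $J^*$.** Here $\eta Y<b$, so Lemma 7 gives $\mathbb E\,c(X)\le b/2$. Nodes of $H$ cost more than $b/L$, so $\mathbb E|X|\le L/2$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, no node outside $O$ is taken with probability at least $e^{-L}$. Independently, all of $O\cap H$ is taken with probability at least $e^{-\lambda}$, since this set costs at most $b$. Each such round thus follows the ideal run with probability at least $e^{-\lambda-L}$.

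**Round $J^*$.** If $b=0$, the algorithm returns $T=O$. Otherwise we claim that, with probability at least $e^{-\lambda}/2$,
$$c(X)\le2\eta Y\qquad\text{and}\qquad w((O\cap H)\setminus X)\le\eta.\tag{6}$$

- **Case 1: $w(O\cap H)\le\eta$.** Lemma 7 and Markov's inequality give $c(X)\le\eta Y$ with probability at least $1/2$.
- **Case 2: $b\le\eta Y$.** We have $O\cap H\subseteq X$ with probability at least $e^{-\lambda}$. Independently, $c(X\setminus O)\le\eta Y$ with probability at least $1/2$. Together these imply (6).

**The output.** Condition on an $X$ satisfying (6), and apply (1). Each node of $T$ is returned with probability at least $\alpha$. Each node of $X$ is returned with probability at least $\alpha-2\eta$, because
$$\min\{1,b(A)/Y\}\le\mathbf 1[b(A)\ge c(X)]+2\eta.$$
Since $c(P)\le Y$ and $b/L\le\eta Y$, each node of $P$ is returned with probability at least
$$\mathbb E\min\{1,\max\{z,0\}/Y\}\ge\alpha-3\eta.$$
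By (6), these three sets carry weight at least $1-\eta$. Hence $\mathbb E\,w(S)\ge\alpha-4\eta$. As $w(S)\le1$, we get $w(S)\ge\alpha-5\eta$ with probability at least $\eta$.

Altogether, the success probability is at least
$$\frac{\eta}{2\lceil1/\eta\rceil}\exp\big(-(\lambda+L)\lceil1/\eta\rceil\big).\qquad\square$$

*Proof of Theorem 1(ii).* Apply Lemma 8 with $\eta=\epsilon/10$. Then apply Lemma 6 at ratio $\alpha-\epsilon/2$ with error $\epsilon/2$. □

Lemma 8 and Theorem 1(i) also give $\mu\theta\ge\Omega_\epsilon(\ln\tau_B(\alpha-\epsilon))-O_\epsilon(1)$ for ratio $\alpha+\epsilon$. Together with Lemma 6, this shows that $\ln\tau_B(\alpha)$ characterizes the sample size in the same sense as $D(\alpha)$.

## 4. TIME COMPLEXITY ANALYSIS

The algorithm of Theorem 1(ii) may compare exponentially many guesses. Part of its saving is available in polynomial time, at a ratio above the one proved for IMAGE. The two theorems of this section are proved in the appendix.

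**Theorem 2.** *Under IC and LT, a polynomial-time RR algorithm attains ratio $\frac{e-1}{2e-1}-\epsilon>0.387-\epsilon$ at density $\mu$ with $O((1+\kappa(B))/(\mu\epsilon^2))$ RR sets.*

If all candidates fit in the budget, then $\kappa(B)=0$. Otherwise
$$\kappa(B)\le\frac{B}{c_{k_{max}+1}}\ln(eN).$$
The factor $k_{max}$ of [3] is thus replaced by $B/c_{k_{max}+1}$. This is always below $k_{max}+1$, and it can be constant when $k_{max}=N-1$.

The full saving is not available in polynomial time.

**Theorem 3.** *For every $\alpha\in(0,1/2)$ there is $\alpha'\in(\alpha,1/2)$ such that the following holds for every constant $d$. Unless NP = RP, no polynomial-time RR algorithm attains ratio $\alpha$ at density $1/2$ under IC, for all price lists and all $n$, using at most $(2+D(\alpha'))^d$ RR sets.*

Without the time limit, $O(1+D(\alpha'))$ RR sets suffice by Theorem 1(ii). With enough RR sets, ratio $\alpha$ is attainable in polynomial time by [10] and Lemma 1. So each resource can be kept small, but not both at once.

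The size of the RR sets also matters. The expected running time stated in [3] is $O((\ln\tau_B+\ln(1/\delta))(n+m)/\epsilon^2)$ for failure probability $\delta$. The next example shows that this bound fails if unaffordable nodes are allowed in the network.

**Example 1.** Take two candidates of cost $B$. One of them, chosen at random, influences nine further nodes with probability one. The other $n-11$ nodes form a directed cycle with edge probabilities one. Here $\tau_B=2$ and $m<n$.

Only an RR set rooted at one of the nine nodes distinguishes the candidates. To exceed ratio $1/10$ with probability $2/3$, an algorithm must see such a set with probability at least $1/3$. It therefore draws at least $n/27$ RR sets in expectation. Each has expected size at least $(n-11)^2/n$, so by Wald's identity their expected total size is $\Omega(n^2)$. □

## 5. CASE STUDIES

We compare $D(\alpha)$ with $\ln\tau_B$ on two families of price lists.

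**Example 2 ($\ln\tau_B$ is far too large at every fixed ratio).** Take two candidates of cost $2^{-i}$ for each $i=1,\dots,N/2$, and let $B=1-2^{-N/2}$. Choosing one from each pair spends the budget exactly, so $\ln\tau_B=\Theta(N)$.

On the other hand, $W_j\le4c_j$ for all $j$. In a bottleneck, $x=b(T)/c_j$ is less than 4, and the value is at most $x\ln(4e/x)\le4$. Thus $D(\alpha)\le4$ for all $\alpha$. For any fixed ratio below one, $O(1/\mu)$ RR sets suffice. □

**Example 3 (A jump at $r/(r+1)$).** Fix an integer $r\ge1$, a rational $0<\epsilon<1/(2r+2)$, and any $\zeta\in(0,1]$, however small. Take $r$ candidates of cost one and $K$ candidates of cost $\zeta/K$, where $\epsilon K$ is an integer. Let $B=r+\epsilon\zeta$.

Split $U$ into $r+1$ parts: each expensive node alone, and the cheap nodes together. Omitting any one part leaves a feasible set, so $\tau_B(r/(r+1))\le r+1$. By Lemma 6, ratio $r/(r+1)-\epsilon$ is attainable with $O(1/\mu)$ RR sets, independently of $K$.

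Now let $T$ be the expensive nodes and $\alpha=r/(r+1)+\epsilon$. Every $A\subseteq T$ satisfies
$$|A|+\min\{1,b(A)/\zeta\}\le r+\epsilon<(r+1)\alpha.$$
Hence $Y_\alpha(T)<\zeta=W_K$, and $D(\alpha)\ge\epsilon K$. For large $K$ and $n$ as in Theorem 1(i), ratio $r/(r+1)+2\epsilon$ needs $\Omega(K/\mu)$ RR sets. This matches $\ln\tau_B=O(K)$.

For $r=1$ we have $\kappa(B)=O(1)$. So the sample bound of Theorem 2 cannot hold at any ratio above $1/2$, even with unlimited time. □

## 6. RELATED WORK

Kempe et al. [9] formulate influence maximization, and Borgs et al. [4] introduce RR sets. Tang et al. [17] refine the sample bounds. Nguyen et al. [13] and Bian et al. [3] treat costs, and Pham et al. [14] reduce sampling in the cost-aware problem by importance sampling. These works give upper bounds. On the approximation side, Baliga et al. [1] determine the ratio of budgeted greedy, about $0.42944$, following the example of Kulik et al. [11].

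The closest lower bound that we know is due to Seddighin [16]. For maximum coverage with $k$ unit-cost seeds, samples of total size $cn$ allow only ratio $O(c/\sqrt k)$. That result concerns total sample size on one family of instances, whereas ours concerns the number of samples on every price list. Seddighin [16] and Zhang [18] also give nearly linear-time algorithms for unit costs, and Zhang's reserves part of the budget for random seeds. Our lower bounds do not restrict algorithms that inspect the graph. Sadeh et al. [15] study sample complexity when a sample is a whole simulation.

Definition 4 is an instance of the fractional covering number of Chen et al. [5], and is related to the probabilistic representations of Beimel et al. [2]. Lemma 6 is the standard use of such a quantity. The general lower bound in [5] divides its logarithm by a bound on the information in one observation. An RR set can identify one of $N$ candidates, so that route loses at least a factor of order $\ln N$. Our bottleneck analysis avoids this loss.

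Definition 2 is a form of fractional bin packing [8]. Guessing expensive items and rounding cheap ones is a familiar knapsack technique, used for example in [12]. Trade-offs between time and samples in learning go back at least to Decatur et al. [6].

## 7. CONCLUSIONS

For every price list, the factor $\ln\tau_B$ in the number of RR sets can be replaced by $D(\alpha)$. On networks with enough non-candidates, it cannot be improved further, apart from an $\epsilon$-shift in the ratio and constants depending on $\epsilon$. We have not determined the optimal dependence on $\epsilon$, or the sample size of a given price list when every user is a candidate.

## 8. APPENDIX

**Proof of Theorem 2.** Let $P=P_{k_{max}}$, $U'=U\setminus P$ and $\kappa=\kappa(B)$. We first count the feasible subsets of $U'$.

For $v_j\in U'$ we have $W_j>B$, so $x_j:=\kappa c_j/B\ge\ln(eW_j/B)>1$. By (5),
$$\sum_{v_j\in U'}e^{-2x_j}\le\sum_{v_j\in U'}x_j\Big(\frac{B}{eW_j}\Big)^2\le\frac{2\kappa}{e^2}\le\kappa.$$
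The number of feasible subsets of $U'$ is therefore at most
$$\sum_{S\subseteq U'}e^{2\kappa(1-c(S)/B)}=e^{2\kappa}\prod_{v_j\in U'}(1+e^{-2x_j})\le e^{3\kappa}.$$
By Lemma 1, with probability at least $1/2$, the stated sample estimates the influence of $P$ and of all these subsets within $\epsilon\,\mathrm{OPT}/2$.

Run the algorithm of [10] on the sample with candidates $U'$. Return its solution or $P$, whichever covers more. If $O$ is optimal, the output has influence at least
$$\max\{(1-1/e)\,\sigma(O\cap U'),\ \sigma(P)\}-\epsilon\,\mathrm{OPT}.$$
Since $\sigma(O\cap U')+\sigma(P)\ge\mathrm{OPT}$, the maximum is at least $\frac{e-1}{2e-1}\mathrm{OPT}$. □

**Proof of Theorem 3.** We use the algorithm to solve the gap problem of [7].

*Constants.* Put $t_*=(1-\alpha)/\alpha>1$. Let $x_*\in(0,1)$ solve $1-e^{-x}=(1-x)/t_*$, and call the common value $\rho$. Since $\rho<x_*$, we have $\rho t_*<1-\rho$, that is, $\rho<\alpha$.

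Choose $a_*\in(0,1)$ with $a_*e^{-x_*}=(1-a_*)/t_*$. The concave function $a_*(1-e^{-x})+(1-a_*)(1-x)/t_*$ then has its maximum $\rho$ at $x_*$. By continuity, there are rationals $t\in(1,t_*)$, $a\in(0,1)$ and $\eta\in(0,1/2)$ with
$$a(1-e^{-x})+(1-a)\frac{1-x}{t}\le\alpha-7\eta\qquad\text{for }0\le x\le2.\tag{7}$$
Set $\alpha'=1/(1+t)$, which lies in $(\alpha,1/2)$.

*Prices.* Take a gap instance with $\zeta=\eta/2$, having $M$ sets and parameter $k\le M$. Let $B=1$. Create a *set node* of cost $(1-\eta)/k$ for each set, and $tK$ *pool nodes* of cost $1/K$, where $K\ge2k$.

The pool comes first in the price order and has total cost $t$. By Lemma 2,
$$D(\alpha')\le\kappa(t)\le2k\ln(e(1+M)).$$
So the algorithm uses at most $\theta_0$ RR sets, where $\theta_0$ is polynomial in $M$ and independent of $K$. Choose $K$ of polynomial size such that $tK$ and $\eta K$ are integers, $\eta^2K\ge\theta_0$ and $\eta^3K\ge1$.

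*Network.* Use groups as in Section 3.2, with $\mu=1/2$. Create one group for each element, with equal weights summing to $a$. Its members have probability-one edges from all set nodes containing that element. Add $\eta K$ plain groups, with equal weights summing to $1-a$ and independent uniform owners in the pool. A polynomially large $n$ makes the rounding error small enough for (3). We can construct this network and sample from it in polynomial time.

*Reduction.* Suppose that $k$ sets cover all elements. These sets and the pool owners cost at most one, so $\mathrm{OPT}\ge n/2$. With probability at least $1/2$, the output has $F(S)\ge\alpha-\eta$.

Let $S$ contain $xk$ set nodes, covering a fraction $g$ of the elements. Then $x\le1/(1-\eta)\le2$, and $S$ contains at most a fraction $(1-(1-\eta)x)/t$ of the pool. At most a fraction $\eta$ of the plain groups is sampled. The Chebyshev argument of Lemma 4 shows that, with probability at least $3/4$,
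$$F(S)\le ag+(1-a)\Big(\frac{1-(1-\eta)x}{t}+2\eta\Big)\le ag+(1-a)\frac{1-x}{t}+4\eta.$$
Both events hold with probability at least $1/4$. Then (7) gives $g\ge1-e^{-x}+2\eta$.

- **Case 1: $x\le1$.** Add $(1-x)k$ sets greedily. Since $k$ sets cover everything, each step multiplies the uncovered fraction by at most $1-1/k$. The final uncovered fraction is at most $(e^{-x}-2\eta)e^{-(1-x)}\le1/e-2\eta/e$.
- **Case 2: $x>1$.** Assign each covered element to one selected set containing it, and keep the $k$ sets with the most assigned elements. They cover a fraction at least $g/x\ge g-\eta\ge1-1/e+\eta$.

In both cases we find $k$ sets covering more than a fraction $1-1/e+\eta/2$. This can be checked directly, and it is impossible on a no-instance. Stopping the algorithm at its time and sample limits, and repeating a constant number of times, places the gap problem in RP. Hence NP = RP. □
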